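# Minimum MMD Is NP-Hard for Rapidly Mixing Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent on the maximum mean discrepancy (MMD) is a standard way to approximate a distribution known through samples. Lengthscale annealing, de-regularization and learned features have been proposed to make it converge globally, in the hope that a functional inequality for the target will suffice, as it does for Langevin sampling. We show that this hope fails in high dimension, and we determine the accuracy that efficient methods can reach.

For every symmetric isotropic target on $\mathbb R^d$ with bounded Poincaré constant, a mixture of two spheres has MMD $O(d^{-3/2})$. We prove that improving on this bound by more than a constant factor is NP-hard. This holds even if the target has log-Sobolev constant at most $40$, its smoothness constant does not depend on $d$, and the algorithm receives all its moments up to any fixed degree. The result covers noisy MMD and de-regularized MMD descent with adaptive lengthscales, and well-specified minimum MMD estimation. Assuming one-way functions, the exponent $3/2$ is also optimal for learned kernels that access the target through statistical queries.

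## 1 Introduction

Many methods for generative modelling and likelihood-free inference minimize the MMD (Gretton et al., 2012) between a model $\mathbb P$ and a target $\mathbb Q$. The thesis of Chen (2026) gives a unified account. The objective can be estimated at a dimension-free rate, but it is not convex in the particle positions or the model parameters (Arbel et al., 2019).

Several remedies have been studied. Chen et al. (2025) de-regularize the kernel and obtain near-global convergence for targets satisfying a Poincaré inequality, provided the density ratio stays regular along the flow. Kang et al. (2026) anneal the lengthscale and precondition the gradient, assuming gradient dominance along the trajectory. Convergence without such assumptions is known for special kernels, such as the Coulomb kernel (Chizat et al., 2026).

The benchmark for this programme is Langevin Monte Carlo. Given a Lipschitz score, it samples from a log-Sobolev target in time polynomial in the dimension (Vempala and Wibisono, 2019). Chen (2026, Chapters 4–6) asks whether global convergence can be combined with a tractable sample-based implementation, and what adaptive kernels can contribute. We study the quantitative form of this question:

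> *If the target mixes rapidly, can a method that sees it through kernel averages make the MMD small in time polynomial in the dimension?*

This is a weak goal, since convergence in total variation or KL divergence implies convergence in MMD. Nevertheless, the answer is no.

### 1.1 Contributions

1. **A sharp threshold.** For symmetric isotropic targets, one scalar statistic gives MMD $O(d^{-3/2})$ (Proposition 3.1). Reaching $cd^{-3/2}$ from moments of any fixed degree is NP-hard, although the log-Sobolev and smoothness constants are independent of $d$ (Theorem 3.2).
2. **Consequences for descent schemes.** The lower bound applies to noisy MMD and de-regularized MMD (DrMMD) descent, with adaptive lengthscales, regularization and step sizes (Corollary 3.3). It also applies to inference with a generator that is affine in its parameter (Corollary 3.4).
3. **Learned kernels.** If the Poincaré and smoothness constants may be as large as $d^\delta$, no efficient statistical-query method reaches $d^{-3/2-\delta}$, assuming one-way functions (Theorem 3.5).

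**Related work.** Estimating graphical models from low-order moments is hard in general (Bresler et al., 2014; Montanari, 2015). Crognaletti et al. (2026) prove NP-hardness for a generalized MMD built from selected correlations of bit strings. Digital signatures rule out efficient private synthetic data (Dwork et al., 2009; Ullman and Vadhan, 2011), and efficient learning-to-sample for certain Ising models (Risteski and Vuong, 2026). None of these results provides a rapidly mixing target. Lower bounds based on matching the moments of a Gaussian (Diakonikolas et al., 2017) concern stronger metrics, and there the Gaussian itself solves the moment problem.

Rapid mixing is the main obstacle to a reduction. Low moments must force a sampler to solve a hard problem without revealing the solution. The classical way to achieve this masks the solution with random elements of a finite group (Kilian, 1988; Dwork et al., 1992), which creates exponentially many separated modes. We adapt Kilian's randomizing tableau to a connected group, the unit quaternions. The resulting target is a flat lattice gauge field in a random gauge, plus noise. It is a Lipschitz image of a product measure, so it mixes at a dimension-free rate.

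## 2 Background

**Kernels.** Let $k_\ell(x,y)=\exp(-\|x-y\|^2/2\ell^2)$. For a kernel $k$ with RKHS $\mathcal H$, write $m_{\mathbb Q}=\mathbb E_{\mathbb Q}k(X,\cdot)$ and $\Sigma_{\mathbb Q}=\mathbb E_{\mathbb Q}[k(X,\cdot)\otimes k(X,\cdot)]$. Then $\operatorname{MMD}(\mathbb P,\mathbb Q)=\|m_{\mathbb P}-m_{\mathbb Q}\|_{\mathcal H}$. We measure the final error with a kernel of the following form. Algorithms may use other kernels internally.

**Assumption 2.1 (Kernel).** For a probability measure $\nu$ on $(0,\infty)$ that does not depend on $d$,
$$k(x,y)=\int \exp\Big(-\frac{t\|x-y\|^2}{2d}\Big)\,\nu(\mathrm dt).$$

This includes Gaussian, Matérn and inverse multiquadric kernels with lengthscale proportional to $\sqrt d$, the scale chosen by the median heuristic for our targets.

**Definition 2.2 (Targets).** The class $\mathcal Q_d(\kappa,\beta)$ consists of the probability measures $\mathbb Q=e^{-V}\mathrm dx$ on $\mathbb R^d$ such that:

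1. $\mathbb Q$ is invariant under $x\mapsto-x$ and has covariance $\mathrm{Id}$;
2. $\operatorname{Var}_{\mathbb Q}(g)\le\kappa\,\mathbb E_{\mathbb Q}\|\nabla g\|^2$ for all smooth $g$;
3. $\nabla^2V\preceq\beta\,\mathrm{Id}$.

Conditions 2 and 3 are the assumptions on the target in the discrete-time analysis of Chen et al. (2025). The stronger log-Sobolev inequality with constant $\kappa$ reads $\operatorname{Ent}_{\mathbb Q}(g^2)\le2\kappa\,\mathbb E_{\mathbb Q}\|\nabla g\|^2$.

**Algorithms.** An algorithm *returns* $\mathbb P$ if it outputs a polynomial-time sampler for $\mathbb P$, such as a list of particles. Real numbers carry polynomially many bits. Our estimates have slack, so we ignore rounding. When we say that no algorithm achieves a guarantee, we mean that none achieves it for all large $d$ and all targets in the class.

**Definition 2.3 (Queries).** A *kernel query of order $a$* specifies $y\in\mathbb R^d$, $t\ge0$ and a multi-index with $|\alpha|\le a$. Its answer is any number within $d^{-a}$ of
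$$\mathbb E_{\mathbb Q}\big[X^\alpha e^{-t\|X-y\|^2}\big].$$
A *statistical query of order $a$* (Kearns, 1998) specifies a polynomial-size circuit $\psi:\mathbb R^d\to[-1,1]$. Its answer is any number within $d^{-a}$ of $\mathbb E_{\mathbb Q}\psi$. An algorithm must succeed for all valid answers.

Kernel queries give $m_{\mathbb Q}$, its derivatives and the matrix entries of $\Sigma_{\mathbb Q}$ for Gaussian kernels of any lengthscale. Scale mixtures follow by averaging over $t$. Statistical queries also allow learned features.

**Descent.** Our main example is the particle scheme
$$x^{(i)}_{s+1}=x^{(i)}_s-\gamma_s\nabla f_s(x^{(i)}_s)+\sigma Z_s^{(i)},\qquad f_s=(1+\lambda_s)(\Sigma_{\mathbb Q}+\lambda_s\mathrm{Id})^{-1}(m_{\mathbb P_s}-m_{\mathbb Q}),\tag{1}$$
for $i\le n$ and $s<T$. Here $\mathbb P_s$ is the empirical measure of the particles, the $Z_s^{(i)}$ are independent standard Gaussians, and step $s$ uses the kernel $k_{\ell_s}$. Finite $\lambda_s$ gives DrMMD descent, and $\lambda_s=\infty$ gives MMD descent.

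The initial particles come from a polynomial-time sampler that does not depend on $\mathbb Q$. The parameters $(\gamma_s,\ell_s,\lambda_s)$ are chosen by any polynomial-time rule. The rule may use past positions, and past objective values $\langle f_s,m_{\mathbb P_s}-m_{\mathbb Q}\rangle$ observed with $\mathcal N(0,\sigma^2)$ noise.

## 3 Theoretical Results

### 3.1 An upper bound

For $0\le v\le d^2$, let $\mathbb P_v$ be the equal mixture of the uniform laws on the spheres $\|x\|^2=d\pm\sqrt v$.

**Proposition 3.1 (Two spheres).** Let $\mathbb Q\in\mathcal Q_d(\kappa,\beta)$ with $\kappa\le d/4$. Let $v\in[0,4\kappa d]$ be within $1$ of $\operatorname{Var}_{\mathbb Q}\|X\|^2$. Under Assumption 2.1,
$$\operatorname{MMD}(\mathbb P_v,\mathbb Q)\le C(\kappa/d)^{3/2},$$
where $C$ is an absolute constant.

The proof is in Section A.1. The measure $\mathbb P_v$ contains no directional information about the target. Our main theorem shows that it is nevertheless optimal in the worst case, up to a constant.

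### 3.2 Fixed and annealed kernels

**Theorem 3.2 (Hardness of minimum MMD).** Under Assumption 2.1, there are constants $C,c>0$, depending only on $\nu$, such that the following holds for every integer $K\ge1$ unless $\mathrm{NP}=\mathrm{RP}$.

No randomized polynomial-time algorithm, given the exact moments of degree at most $K$ of a target $\mathbb Q\in\mathcal Q_d(40,CK^4)$, returns with probability at least $1/2$ a measure $\mathbb P$ with
$$\operatorname{MMD}(\mathbb P,\mathbb Q)\le c\,K^{-4}d^{-3/2}.$$
This remains true if $\mathbb Q$ is promised to satisfy a log-Sobolev inequality with constant $40$.

The targets are constructed in Section 4, and the proof is in Section A.5. The next two corollaries are proved in Section A.6.

**Corollary 3.3 (Descent schemes).** Suppose Assumption 2.1 holds and $\mathrm{NP}\ne\mathrm{RP}$. For every integer $a\ge1$ there are constants $\beta,c>0$ such that neither of the following reaches MMD at most $cd^{-3/2}$ with probability $2/3$ on $\mathcal Q_d(40,\beta)$:

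1. a polynomial-time algorithm that uses kernel queries of order $a$;
2. the scheme (1) with $n,T,\gamma_s,\ell_s^{-1},\lambda_s^{-1},\sigma^{-1}\le d^a$, run either with $\mathbb Q$ or with the empirical measure of $M\ge d^{12a+1}$ samples.

**Corollary 3.4 (Statistical inference).** Theorem 3.2 remains true if the algorithm also receives a well-specified model $\mathbb P_\theta=\operatorname{Law}(G_\theta(W))$, $\theta\in\mathbb R^d$. The generator can be taken affine in $\theta$, with $(\mathbf J_\theta G_\theta)^\top\mathbf J_\theta G_\theta$ a constant multiple of $\mathrm{Id}$.

For this model, the preconditioned descent of Kang et al. (2026) is ordinary gradient descent up to the step size.

**Remark (Order of quantifiers).** The constant $\beta$ depends on $a$ but not on $d$. Corollary 3.3 therefore excludes every guarantee in which the time and the inverse precision are at most $F(\kappa,\beta)\operatorname{poly}(d,1/\varepsilon)$, where $\varepsilon$ is the final error and $F$ is arbitrary. This does not contradict Chen et al. (2025) or Kang et al. (2026), whose bounds contain constants defined along the trajectory.

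**Remark (Access to raw samples).** Some restriction on access is necessary. Returning the empirical measure of $M$ samples gives expected MMD at most $M^{-1/2}$. Our lower bounds concern methods that generate from averages over the data, and are stable under inverse-polynomial errors in those averages.

### 3.3 Learned kernels

Suitable features break the instances of Theorem 3.2, as we explain at the end of Section 4. They do not help in general.

**Theorem 3.5 (Hardness with learned kernels).** Suppose Assumption 2.1 holds and one-way functions exist. For all $\delta>0$ and $a\ge1$, no polynomial-time algorithm using statistical queries of order $a$ reaches MMD at most $d^{-3/2-\delta}$ with probability $2/3$ on $\mathcal Q_d(d^\delta,d^\delta)$.

The proof is in Section A.7. It combines our construction with the signature argument of Dwork et al. (2009) and Ullman and Vadhan (2011). The theorem applies to any divergence whose descent can be implemented by statistical queries. Proposition 3.1 gives $O(d^{-3/2+3\delta/2})$ on the same class, so the exponent $3/2$ is again sharp.

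## 4 The Hard Targets

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, with units $\mathbf i,\mathbf j,\mathbf k$, and let $S^3$ be the group of unit quaternions. Call a CNF formula $\Phi$ *admissible* if each of its $m$ clauses has three literals, with repetition allowed, and each variable occurs between one and five times.

**Step 1: clauses become group equations.** Write truth values as signs $\xi_v\in\{\pm1\}$, with $+1$ for true. Give each clause two slack signs. Consider a clause with literals $\epsilon_1v_1,\epsilon_2v_2,\epsilon_3v_3$ and slack signs $v_4,v_5$, and put $\epsilon_4=\epsilon_5=1$. The clause is satisfied if and only if its slack signs can be chosen so that
$$\textstyle\sum_{l=1}^5\epsilon_l\xi_{v_l}=1.\tag{2}$$

Let $\zeta=(4+3\mathbf i)/5$. For each variable or slack sign $v$, introduce two *generators* $z_v,h_v$ and two *relators*
$$(z_v\mathbf i)(z_v^{-1}\mathbf i^{-1}),\qquad(z_v^{-1})(h_v\zeta)(h_v^{-1}).\tag{3}$$
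For each clause, introduce the relator
$$(z_{v_1}^{\epsilon_1})(z_{v_2}^{\epsilon_2})(z_{v_3}^{\epsilon_3})(z_{v_4})(z_{v_5}\zeta^{-1}).\tag{4}$$
Each relator is a product of $L\in\{2,3,5\}$ *letters* $g^{\pm1}c$, where $g$ is a generator and $c\in S^3$ is a constant.

A satisfying assignment gives values $\theta_g\in S^3$ for which all relators equal $1$. Take $z_v=\zeta^{\xi_v}$, with $h_v=1$ if $\xi_v=1$ and $h_v=\mathbf j$ otherwise.

**Step 2: equations become grids.** Let $N=16K$. Give each generator $g$ variables $a_{g,1},\dots,a_{g,N}\in\mathbb H$, called its *shares*.

Give each relator a square grid of side $LN/4$. Starting two steps after a corner, cut its boundary into $L$ consecutive paths of $N$ edges, one for each letter. The endpoints of these paths are called *junctions*. Label the edges as follows.

- The path of a letter $gc$ carries $a_{g,1},\dots,a_{g,N-1},a_{g,N}c$.
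- The path of a letter $g^{-1}c$ carries $\bar a_{g,N},\dots,\bar a_{g,2},\bar a_{g,1}c$.
- Each remaining edge, called an *inner edge*, receives an orientation and its own variable.

Reversing an edge conjugates its label. The shares and inner-edge variables form a vector $x=(x_e)_{e\in I}\in\mathbb H^I=\mathbb R^d$, with $d\asymp N^2m$.

For a unit square with vertices $p,q,r,s$ in cyclic order, define the *defect* $D_\square(x)=x_{pq}x_{qr}-x_{ps}x_{sr}$ in terms of the edge labels. Define the quartic polynomial
$$\mathcal E(x)=\sum_\square|D_\square(x)|^2+\sum_{e\in I}(|x_e|^2-1)^2.\tag{5}$$
Finally, *decode* $x$ by letting $\xi_v(x)$ be the sign of the $\mathbf i$-component of $a_{z_v,1}\cdots a_{z_v,N}$, with ties broken arbitrarily.

**Lemma 4.1 (Decoding).** There is an absolute constant $C_0$ such that, for every $x$, the assignment $\xi(x)$ violates at most $C_0N^2\mathcal E(x)$ clauses.

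**Step 3: a solution becomes a distribution.** Fix values $\theta_g$ coming from a satisfying assignment. Draw independent uniform $\omega_{g,t}\in S^3$ for $0<t<N$, and set
$$a_{g,1}=\omega_{g,1},\qquad a_{g,t}=\omega_{g,t-1}^{-1}\omega_{g,t}\quad(1<t<N),\qquad a_{g,N}=\omega_{g,N-1}^{-1}\theta_g.$$
In each grid, define a potential $\varphi$ on the vertices. At a boundary vertex, $\varphi$ is the product of the labels from the starting point to that vertex. This is well defined because the relator equals $1$. At an inner vertex $u$, it is an independent uniform $\omega_u\in S^3$.

Give the inner edge from $u$ to $w$ the value $\varphi(u)^{-1}\varphi(w)$, and call the resulting random vector $U\in(S^3)^I$. All edge labels have this form, so $\mathcal E(U)=0$. For $0<\rho\le1/2$, the target is the law $\mathbb Q$ of
$$X=2\sqrt{1-\rho^2}\,U+\rho Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}).\tag{6}$$

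**Lemma 4.2 (Hiding).** The moments of $\mathbb Q$ of degree at most $K$ do not depend on the satisfying assignment. For fixed $K$ and rational $\rho$, they are rational and can be computed from $\Phi$ in polynomial time.

**Lemma 4.3 (Mixing).** The vector $2U$ is symmetric with covariance $\mathrm{Id}$. The measure $\mathbb Q$ belongs to $\mathcal Q_d(40,\rho^{-2})$ and satisfies a log-Sobolev inequality with constant $40$.

These lemmas are proved in Sections A.2–A.4. They fit together as follows. By Lemma 4.2, we can prepare the input of an algorithm without solving $\Phi$. If its output is close to $\mathbb Q$ in MMD, then $\mathcal E$ is often small under it. Lemma 4.1 then yields a nearly satisfying assignment, which is NP-hard to find.

**Remark (The value of learned features).** Under $\mathbb Q$, the feature $a_{g,1}\cdots a_{g,N}$ has mean $(2\sqrt{1-\rho^2})^N\theta_g$. These features of degree $16K$ determine $\mathbb Q$ and give an exact sampler. Thus the fixed-kernel objective can be minimized efficiently with the help of other features, although it cannot be minimized efficiently from approximate evaluations of its own embedding.

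## 5 Conclusion

A Poincaré or log-Sobolev inequality does not make MMD minimization tractable in high dimension. For symmetric isotropic targets, the best worst-case error attainable in polynomial time from kernel averages has order $d^{-3/2}$, unless $\mathrm{NP}=\mathrm{RP}$. Annealing and de-regularization do not change this order.

Our lower bounds are worst-case statements, and they do not cover noise-free flows run on the exact population objective. Three questions remain open.

1. Can $\beta$ in Corollary 3.3 be taken independent of $a$?
2. Is the threshold still $d^{-3/2}$ without symmetry?
3. What is the threshold for log-concave targets? Our targets are far from log-concave, and low-degree polynomials are known to approximate well under strong log-concavity (arXiv:2612.44755).

## A Proofs

Constants $C,c$ may change from line to line. Tensor norms are Frobenius norms.

### A.1 Proof of Proposition 3.1

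The squared MMD is linear in the kernel, so it suffices to treat $e^{-t\|x-y\|^2}$ uniformly in $t>0$. Let $A(x)=\|x\|^2-d$. Then
$$\|x-y\|^2-2d=A(x)+A(y)-2\langle x,y\rangle .$$
Suppose $x,y$ are independent and each has law $\mathbb Q$ or $\mathbb P_v$. By Lemma B.1 and the moments of the uniform law on a sphere, this quantity has $L^6$ norm at most $C\sqrt{\kappa d}$. Note that $\kappa\ge1$ by isotropy.

Put $T_{p,r}=\int A(x)^px^{\otimes r}\,\mathrm d(\mathbb Q-\mathbb P_v)$. Lemma B.2 with $\mu=2d$ and $j=6$ gives
$$\operatorname{MMD}^2\le C\kappa^3d^{-3}+C\sum_{p+q+r\le5}d^{-(p+q+r)}\|T_{p,r}\|\,\|T_{q,r}\|.\tag{7}$$
Both measures are symmetric and isotropic. Hence $T_{p,r}=0$ for odd $r$, and $T_{0,0},T_{1,0},T_{0,2}$ vanish. Also $|T_{2,0}|\le1$ and $|T_{3,0}|\le C(\kappa d)^{3/2}$. We claim that
$$\|T_{1,2}\|+\|T_{0,4}\|\le C\kappa d^{1/2},\qquad\|T_{2,2}\|+\|T_{1,4}\|\le C\kappa d^{3/2}.\tag{8}$$
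Up to exchanging $p$ and $q$, the surviving triples $(p,q,r)$ in (7) are $(2,2,0)$, $(2,3,0)$, $(1,1,2)$, $(1,2,2)$, $(0,0,4)$ and $(0,1,4)$. Each contributes at most $C\kappa^2d^{-3}$, so it remains to prove (8).

Let $\mathsf M$ be the fourth moment tensor of $\mathcal N(0,\mathrm{Id})$, so that $\|\mathsf M\|\le3d$. Under $\mathbb P_v$,
$$\mathbb E[AX^{\otimes2}]=\tfrac vd\mathrm{Id},\quad\mathbb E[A^2X^{\otimes2}]=v\,\mathrm{Id},\quad\mathbb E X^{\otimes4}=\tfrac{d^2+v}{d(d+2)}\mathsf M,\quad\mathbb E[AX^{\otimes4}]=\tfrac{2v}{d+2}\mathsf M.$$
These satisfy the bounds in (8), after subtracting $\mathsf M$ from the third.

Under $\mathbb Q$, the Poincaré inequality gives $\mathbb EA^2\le4\kappa d$ and $\operatorname{Var}\langle S,X^{\otimes2}\rangle\le4\kappa\|S\|^2$ for symmetric matrices $S$. By duality,
$$\|\mathbb E[AX^{\otimes2}]\|\le4\kappa\sqrt d,\qquad\|\mathbb E[A^2X^{\otimes2}]\|\le\sqrt d\,\mathbb EA^2+2\sqrt\kappa\|A\|_4^2\le C\kappa d^{3/2}.$$

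For a symmetric 3-tensor $S$, let $p_S(x)=\langle S,x^{\otimes3}\rangle-3\langle\operatorname{tr}S,x\rangle$. Both $p_S$ and $\nabla p_S$ have mean zero, and $\mathbb E\|\nabla^2p_S\|^2=36\|S\|^2$. Two applications of the Poincaré inequality give $\mathbb Ep_S^2\le36\kappa^2\|S\|^2$. Since
$$\langle\mathbb EX^{\otimes4}-\mathsf M,\,e_i\otimes S\rangle=\mathbb E[X_i\,p_S(X)],$$
we obtain $\|\mathbb EX^{\otimes4}-\mathsf M\|\le6\kappa\sqrt d$.

Finally, let $S$ be a symmetric 4-tensor of norm one. Apply the bound on $p_S$ to its slices, and use $\|\operatorname{tr}S\|^2\le d$. This gives
$$\operatorname{Var}\langle S,X^{\otimes4}\rangle\le16\kappa\,\mathbb E\|S(X,X,X,\cdot)\|^2\le C\kappa(\kappa^2+d)\le C\kappa^2d.$$
Hence $\|\mathbb E[AX^{\otimes4}]\|\le C\kappa^{3/2}d\le C\kappa d^{3/2}$, which proves (8). ∎

### A.2 Proof of Lemma 4.1

For a relator $R$, let $\mathcal E_R$ be the part of (5) consisting of the squares of its grid and the variables appearing in that grid. A share appears in at most seven grids, so $\sum_R\mathcal E_R\le7\mathcal E$.

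Let $\hat x_e=x_e/|x_e|$, with $\hat x_e=1$ if $x_e=0$. Put $H_g=\hat a_{g,1}\cdots\hat a_{g,N}$. The product of the boundary labels of $\hat x$ is the relator evaluated at $H$, which we denote by $R(H)$.

The boundary loop of a grid is a product of conjugates of its unit squares, each used once. On $S^3$ we have $|pq-1|\le|p-1|+|q-1|$, and $|p-1|$ is invariant under conjugation and inversion. Therefore
$$|R(H)-1|\le\sum_{\square\text{ in }R}|D_\square(\hat x)|.$$

Suppose $\mathcal E_R(x)\le1$. Every variable in the grid then satisfies $|x_e|\le\sqrt2$ and $|x_e-\hat x_e|\le\big||x_e|^2-1\big|$. It follows that
$$|D_\square(\hat x)|\le|D_\square(x)|+\sqrt2\sum_{e\in\square}\big||x_e|^2-1\big|.$$
There are at most $2N^2$ squares, and each variable labels a bounded number of their sides. Cauchy–Schwarz gives $|R(H)-1|\le CN\sqrt{\mathcal E_R(x)}$.

Put $\eta=1/25$, and call $R$ *bad* if $\mathcal E_R(x)>c_0N^{-2}$. Choose the absolute constant $c_0<1$ so that every other relator has $|R(H)-1|\le\eta$. At most $7N^2\mathcal E(x)/c_0$ relators are bad.

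Suppose neither relator in (3) is bad for $v$. The shares of $z_v$ are then nonzero. Write $H_{z_v}=r_0+r_1\mathbf i+z_\perp$, with $z_\perp$ in the span of $\mathbf j,\mathbf k$. The first relator gives $2|z_\perp|\le\eta$. The second gives $|r_0-4/5|\le\eta$, because conjugation preserves real parts. Hence $|r_1^2-9/25|\le2\eta$, so $\big||r_1|-3/5\big|\le10\eta/3$. We conclude that
$$|H_{z_v}-\zeta^{\xi_v(x)}|\le5\eta.$$

Now take a clause for which neither (4) nor any relator (3) of its five signs is bad. Let $J=\sum_l\epsilon_l\xi_{v_l}(x)-1$. Then $|\zeta^J-1|\le26\eta<6/5$. The possible nonzero values of $J$ are $\pm2,\pm4,-6$, and each has $|\zeta^J-1|\ge6/5$. So $J=0$, and the clause is satisfied by (2).

Each bad relator affects at most five clauses. The lemma follows with $C_0=35/c_0$. ∎

### A.3 Proof of Lemma 4.2

Any $N-1$ shares of a generator are independent and uniform. Indeed, omit $a_{g,t}$. The earlier shares are a measure-preserving image of $(\omega_{g,1},\dots,\omega_{g,t-1})$, and the later shares are a measure-preserving image of $(\omega_{g,t},\dots,\omega_{g,N-1})$. Shares of different generators are independent.

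Fix $S\subseteq I$ with $|S|\le K$. In each grid, consider the connected components of the graph formed by the inner edges in $S$. For a component $\Gamma$ with $|\Gamma|$ edges, choose a root $u_\Gamma$, on the boundary if $\Gamma$ meets the boundary. Put $\varphi'(w)=\varphi(u_\Gamma)^{-1}\varphi(w)$ for $w\in\Gamma$. The edge variables of $\Gamma$ equal $\varphi'(u)^{-1}\varphi'(w)$.

Condition on all shares and on the potentials at the roots. The values of $\varphi'$ at the non-root inner vertices, over all components, are then independent and uniform.

Let $w\in\Gamma$ be a boundary vertex. Its grid distance from $u_\Gamma$ is at most $|\Gamma|\le K$, which is less than the side of the grid. The two vertices therefore lie on the same side or on adjacent sides, and a boundary arc of length at most $|\Gamma|$ joins them. The value $\varphi'(w)$ is the product of the labels along this arc. This also holds if the arc crosses the starting point, because the relator equals $1$. Together, the arcs for $\Gamma$ use at most $2|\Gamma|$ boundary edges.

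Thus $(U_e)_{e\in S}$ is a polynomial function of independent uniform quaternions and of at most $2K$ shares. Since $2K<N$, these shares are also independent and uniform. The polynomial has rational coefficients, and is determined by $\Phi$ and $S$ alone.

For fixed $K$, each moment of $U$ of degree at most $K$ is therefore an explicit integral of constant size, with a rational value. The odd moments of $X$ vanish by Lemma 4.3. In an even moment of (6), only even powers of $\sqrt{1-\rho^2}$ survive. There are at most $(d+1)^K$ moments, which proves the lemma. ∎

### A.4 Proof of Lemma 4.3

Call the inner grid vertices and the pairs $(g,t)$ with $0<t<N$ *free vertices*. Identify each boundary vertex that is not a junction with the pair $(g,t)$ for which its two boundary edges involve $a_{g,t}$ and $a_{g,t+1}$.

Telescoping shows that the potential at such a vertex is a constant times $\omega_{g,t}$. At a junction it is constant. Set $\omega=1$ at junctions. Every variable $e$, with endpoints $u$ and $w$, then has the form
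$$U_e=\omega_u^{-1}\vartheta_e\,\omega_w\tag{9}$$
for a constant $\vartheta_e\in S^3$. The underlying graph depends only on $\Phi$. A generator occurs in at most eight letters, so every free vertex has degree at most $10$.

*Symmetry.* Colour $(g,t)$ by the parity of $t$. Colour each grid as a chessboard, with the junctions even. These colourings agree because $N$ is even. Every edge has exactly one odd endpoint, and that endpoint is free. Negating $\omega$ at all odd vertices preserves its law and maps $U$ to $-U$.

*Covariance.* Each $U_e$ is uniform. We check that two distinct edges never have the same set of free endpoints. This is clear for shares. Every inner edge has an inner endpoint, and an inner vertex has two boundary neighbours only when it is diagonally adjacent to a corner. Along the boundary, corners have positions $2\bmod4$ and junctions have positions $0\bmod4$. Those two neighbours are therefore distinct free vertices of one letter.

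So for any two edges, one of them has a free endpoint not shared with the other. By (9), their variables are independent. Hence $2U$ and $X$ have covariance $\mathrm{Id}$.

*Functional inequalities.* The sphere $S^3$ has Ricci curvature $2$, so its uniform law has log-Sobolev constant at most $1/2$ (Bakry et al., 2014). By (9) and the degree bound, the differential of $\omega\mapsto2U$ has squared operator norm at most $4\cdot2\cdot10=80$. Tensorizing over $(\omega,Z)$ shows that $\mathbb Q$ has log-Sobolev constant at most $40(1-\rho^2)+\rho^2\le40$. This implies the Poincaré inequality with the same constant.

Finally, the density of $\mathbb Q$ is $e^{-\|x\|^2/2\rho^2}$ times a log-convex function. Hence $\nabla^2V\preceq\rho^{-2}\mathrm{Id}$. ∎

### A.5 Proof of Theorem 3.2

We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). There is $\delta_0>0$ for which it is NP-hard to distinguish satisfiable admissible formulas from those in which every assignment violates at least $\delta_0m$ clauses.

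Let $[t_0,t_1]$ be the interval in Lemma B.3. Define
$$F(x)=\mathcal E\Big(\frac{x}{2\sqrt{1-\rho^2}}\Big),\qquad B=\frac{\delta_0m}{C_0N^2}\asymp\frac d{K^4}.$$
Decoding is invariant under positive scaling. By Lemma 4.1, $F(x)<B$ implies that $\xi(x)$ violates fewer than $\delta_0m$ clauses.

Suppose $\Phi$ is satisfiable, and let $\mathbb Q$ be given by (6). Each of the $O(d)$ terms of $\mathcal E$ is the squared norm of a quadratic map of boundedly many variables that vanishes at $U$. Hence $\mathbb E_{\mathbb Q}F\le C\rho^2d$. Choose $\rho=c_1K^{-2}$, with $c_1$ rational and so small that
$$\mathbb E_{\mathbb Q}F\le\tfrac12Be^{-t_1/2}.$$
By Lemma 4.3, $\mathbb Q\in\mathcal Q_d(40,CK^4)$, and its log-Sobolev constant is at most $40$.

For $t\in[t_0,t_1]$, let $h_t(x)=(B-F(x))e^{-t\|x\|^2/2d}$. Since $F\ge0$, Jensen's inequality gives
$$\mathbb E_{\mathbb Q}h_t\ge Be^{-t_1/2}-\mathbb E_{\mathbb Q}F\ge\tfrac12Be^{-t_1/2}.$$
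The polynomial $B-F$ has constant term $O(d)$. It has $O(d)$ other monomials, all with bounded coefficients. By Lemma B.3, for every $\mathbb P$ there is $t\in[t_0,t_1]$ with
$$|\mathbb E_{\mathbb P}h_t-\mathbb E_{\mathbb Q}h_t|\le Cd^{5/2}\operatorname{MMD}(\mathbb P,\mathbb Q).$$
If $\operatorname{MMD}(\mathbb P,\mathbb Q)\le cK^{-4}d^{-3/2}$ with $c$ small, then $\mathbb E_{\mathbb P}h_t\ge\frac14Be^{-t_1/2}$. Since $h_t\le B\,\mathbf 1\{F<B\}$,
$$\mathbb P(F<B)\ge\tfrac14e^{-t_1/2}.\tag{10}$$

Suppose now that an algorithm as in the theorem exists. Given any admissible $\Phi$, compute the table of moments by the procedure of Lemma 4.2, which is defined whether or not $\Phi$ is satisfiable. Run the algorithm and its output sampler within their polynomial time bounds. Draw a point $x$, and accept if $\xi(x)$ violates fewer than $\delta_0m$ clauses.

A negative instance is never accepted. By (10), a sufficiently large satisfiable instance is accepted with probability at least $e^{-t_1/2}/8$. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

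### A.6 Proofs of Corollaries 3.3 and 3.4

Part 1 of Corollary 3.3 follows from Theorem 3.2 with $K=5a$, by Lemma B.4.

For part 2, let $\mathbb Q'$ be the measure used by the scheme, either $\mathbb Q$ or the empirical measure. Put $b=12a+1$. Simulate (1) from moments of bounded degree, using the approximations $\tilde m,\tilde\Sigma$ of Lemma B.5. Since $\tilde\Sigma$ acts on an explicit subspace of polynomial dimension, the resulting witness $\tilde f_s$ can be computed in polynomial time.

Let $\Delta_s=\|\tilde m-m_{\mathbb Q'}\|+\|\tilde\Sigma-\Sigma_{\mathbb Q'}\|_{\mathrm{op}}$ at lengthscale $\ell_s$. As $d^{-b}\le\lambda_s/2$, we have $\|(\tilde\Sigma+\lambda_s\mathrm{Id})^{-1}\|\le2/\lambda_s$. For the same particle positions, the resolvent identity gives
$$\|\tilde f_s-f_s\|\le C(1+\lambda_s^{-1})^2\Delta_s\le Cd^{2a}\Delta_s.$$
For $\lambda_s=\infty$ this bound is immediate. The objective values also differ by at most $Cd^{2a}\Delta_s$. Since $\|\nabla g\|_\infty\le\|g\|/\ell$ in the RKHS of $k_\ell$, the two updates of a particle differ by at most $Cd^{4a}\Delta_s$.

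The simulated run is independent of the sample. Along it, the bound on the variance of a Hilbert-space sample mean gives $\mathbb E\Delta_s^2\le C(d^{-2b}+M^{-1})$, where $M=\infty$ in the population case. By the chain rule, the KL divergence of the simulated run with respect to the true run is at most
$$CnT\sigma^{-2}d^{8a}(d^{-2b}+M^{-1})=O(1/d).$$
By Pinsker's inequality, if the true run succeeds with probability $2/3$, then the simulation succeeds with probability at least $1/2$ for large $d$. Theorem 3.2 applies.

For Corollary 3.4, let $W=(\omega,Z)$ and
$$G_\theta(W)=2\sqrt{1-\rho^2}\,(\omega_u^{-1}\theta_e\omega_w)_{e\in I}+\rho Z,\qquad\theta\in\mathbb H^I.$$
This model is computed from $\Phi$ alone, so the reduction can supply it. It contains $\mathbb Q$ by (9). Multiplication by a unit quaternion is an isometry, so $(\mathbf J_\theta G_\theta)^\top\mathbf J_\theta G_\theta=4(1-\rho^2)\mathrm{Id}$. ∎

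### A.7 Proof of Theorem 3.5

One-way functions imply a stateless signature scheme that is existentially unforgeable under chosen-message attack (Rompel, 1990; Goldreich, 2004, Chapter 6). Let $\lambda$ be its security parameter, and use messages of $\lambda$ bits.

By the Cook–Levin theorem, with copies of variables to bound occurrences, the public key determines an admissible formula $\Phi$. Valid pairs of a message and a signature can be converted efficiently into satisfying assignments, and conversely.

**The target.** Apply Section 4 with $K=1$, and write $D$ for the resulting dimension, so that $\lambda\le D\le\operatorname{poly}(\lambda)$. Generate $U$ from a signature of a uniformly random message. Define a *block*
$$Y=2\sqrt{1-\rho^2}\,SU+\rho Z,\qquad S\sim\operatorname{Unif}[-\sqrt3,\sqrt3],\qquad\rho^2=c_1/D,$$
with $S,U,Z$ independent and $c_1$ a small constant. Let $\mathbb Q$ be the law of $B$ independent blocks, so that $d=BD$. Take $B$ to be a sufficiently large fixed power of $D$. The measure $\mathbb Q$ is symmetric and isotropic, and $\nabla^2V\preceq CD\,\mathrm{Id}$.

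To bound its Poincaré constant, let $\mu_U$ be the law of $Y$ given $U$. It is the convolution of $\mathcal N(0,\rho^2\mathrm{Id})$ with the uniform law on a segment of length at most $2\sqrt{3D}$. Its Poincaré constant is therefore at most $3D$.

With probability at least $\rho/\sqrt{3D}$, the point on the segment has norm at most $\rho$. By symmetry of the segment and $\cosh\ge1$,
$$\mu_U\ge p_0\,\mathcal N(0,\rho^2\mathrm{Id}),\qquad p_0=\rho/\sqrt{3eD}.$$
Normalize $g$ to have mean zero under $\mathcal N(0,\rho^2\mathrm{Id})$. The last display gives $(\mathbb E_{\mu_U}g)^2\le\operatorname{Var}_{\mu_U}(g)/p_0$. Averaging over $U$,
$$\operatorname{Var}g(Y)\le\mathbb Eg(Y)^2\le3D(1+p_0^{-1})\,\mathbb E\|\nabla g(Y)\|^2.$$
By tensorization, $\mathbb Q$ has Poincaré constant at most $CD^2$. Hence $\mathbb Q\in\mathcal Q_d(d^\delta,d^\delta)$.

**Small MMD produces signatures.** Fix $e_0\in I$, and let $b=1/(C_0N^2)$. On a block, define the homogeneous quartic
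$$p(y)=b|y_{e_0}|^4-\sum_\square|D_\square(y)|^2-\sum_e(|y_e|^2-|y_{e_0}|^2)^2.$$
If $p(y)>0$, then $y_{e_0}\ne0$ and $\mathcal E(y/|y_{e_0}|)<b$. By Lemma 4.1, $y$ decodes to a valid signed message.

The two sums vanish on multiples of $U$, so at $Y$ they have $L^2$ norm at most $C\rho^2D=Cc_1$. Also $\mathbb E|Y_{e_0}|^4\ge16$. For small $c_1$, it follows that $\mathbb Ep(Y)\ge b$ and $\|p(Y)\|_2\le C$.

Let $\bar p(x)$ be the average of $p$ over the blocks of $x$, and put $h_t=\bar p\,e^{-t\|x\|^2/2d}$. For $t\in[t_0,t_1]$,
$$\mathbb E_{\mathbb Q}h_t\ge be^{-t_1/2}-CB^{-1/2}\ge c.$$
The coefficient vector of $\bar p$ has norm at most $CD/\sqrt B$. Suppose $\operatorname{MMD}(\mathbb P,\mathbb Q)\le d^{-3/2-\delta}$. Lemma B.3 then gives some $t$ with
$$|\mathbb E_{\mathbb P}h_t-\mathbb E_{\mathbb Q}h_t|\le CD^{3/2}d^{-\delta}=o(1).$$
Since $h_t\le b\|x\|^4e^{-t\|x\|^2/2d}\le Cd^2$, we have $\mathbb P(h_t>0)\ge cd^{-2}$. With at least this probability, a draw from $\mathbb P$ contains a block that decodes to a valid signed message.

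**The message is new.** Suppose an algorithm as in the theorem exists, and put $\tau=d^{-a}$. A forger can sample from $\mathbb Q$ using the signing oracle. It answers each query by the mean over $n=\lceil4\lambda^2/\tau^2\rceil$ fresh samples, plus Gaussian noise of standard deviation $\tau/\lambda$. By Hoeffding's inequality, all answers are valid except with negligible probability. The forger then draws one point from the returned sampler and decodes all its blocks.

Fix one block used in the simulation. Compare the experiment with one in which this block is replaced by an independent copy when the answer is computed. In the second experiment, the original message is independent of the output. It is therefore among the decoded messages with probability at most $B2^{-\lambda}$.

The replacement shifts the mean of one answer by at most $2/n\le\tau/\lambda$. The likelihood ratio between the two experiments thus has second moment at most $e$. By Cauchy–Schwarz, the corresponding probability in the first experiment is at most $(eB2^{-\lambda})^{1/2}$.

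Only polynomially many blocks are used. Except with negligible probability, no decoded message was submitted to the signing oracle. The forger therefore succeeds with inverse-polynomial probability, a contradiction. ∎

## B Auxiliary Results

**Lemma B.1 (Moments).** Let $X\sim\mathbb Q\in\mathcal Q_d(\kappa,\beta)$ with $\kappa\le d$. For $p\ge2$, $y\in\mathbb R^d$ and $\mu=d+\|y\|^2$,
$$\|\langle X,y\rangle\|_p\le C_p\sqrt\kappa\,\|y\|,\qquad\big\|\,\|X-y\|^2-\mu\big\|_p\le C_p\sqrt{\kappa\mu}.$$

*Proof.* The Poincaré inequality implies exponential tails, so all moments are finite. For centred $g$, applying it to $|g|^{p/2}$ and using Hölder's inequality gives
$$\|g\|_p^2\le\|g\|_{p/2}^2+\tfrac14\kappa p^2\|\nabla g\|_p^2.$$
Iterating yields $\|g\|_p\le C_p\sqrt\kappa\|\nabla g\|_p$. Apply this, after centring, to $\langle x,y\rangle$, then to $\|x-y\|$, and then to $\|x-y\|^2$. ∎

**Lemma B.2 (Expansion at every lengthscale).** For $t,u\ge0$, $\mu>0$ and $j\ge1$, let $c_i=e^{-t\mu}(t\mu)^i/i!$. Then
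$$\Big|e^{-tu}-\sum_{i<j}c_i(1-u/\mu)^i\Big|\le2^j|1-u/\mu|^j.$$

*Proof.* If $u\ge\mu/2$, use Taylor's theorem and $e^{-t\mu/2}(t\mu/2)^j\le j!$. If $u<\mu/2$, both the exponential and the sum lie in $[0,1]$, while the right-hand side is at least $1$. ∎

We use the fact that the functions
$$e_\alpha(x)=\frac{x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}}\,e^{-\|x\|^2/2\ell^2}\tag{11}$$
form an orthonormal basis of the RKHS of $k_\ell$ (Steinwart et al., 2006).

**Lemma B.3 (Quartic tests).** Under Assumption 2.1, fix $0<t_0\le t_1$ with $\nu([t_0,t_1])>0$. For all $\mathbb P,\mathbb Q$ there is $t\in[t_0,t_1]$ such that every polynomial $p=\sum_\alpha p_\alpha x^\alpha$ of degree at most four satisfies
$$\Big|\int p(x)e^{-t\|x\|^2/2d}\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le C\Big(|p_0|+d^2\Big(\sum_{\alpha\ne0}p_\alpha^2\Big)^{1/2}\Big)\operatorname{MMD}(\mathbb P,\mathbb Q).$$
The constant depends only on $\nu$ and the interval.

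*Proof.* The squared MMD is the $\nu$-average of the squared MMDs for $k_\ell$ with $\ell^2=d/t$. For some $t\in[t_0,t_1]$, the latter is at most $\operatorname{MMD}^2/\nu([t_0,t_1])$. By (11), the test function has squared RKHS norm $\sum_\alpha p_\alpha^2\,\alpha!\,(d/t)^{|\alpha|}$. ∎

**Lemma B.4 (Kernel queries from moments).** Fix $a$, and let $\mathbb Q\in\mathcal Q_d(40,\beta)$. For large $d$, every kernel query of order $a$ can be answered in polynomial time from the moments of degree at most $5a$.

*Proof.* Apply Lemma B.2 with $u=\|X-y\|^2$, $\mu=d+\|y\|^2$ and $j=2a+1$. Multiplying the expansion by $X^\alpha$ gives a polynomial of degree at most $5a$. By Cauchy–Schwarz and Lemma B.1, the error in the expectation is at most $C_a\mu^{-j/2}\le C_ad^{-a-1/2}$. ∎

**Lemma B.5 (Embeddings from moments).** Fix $a,b$, and let $\mathbb Q\in\mathcal Q_d(40,\beta)$. There is $K=K(a,b)$ such that the following holds for large $d$ and all $\ell\ge d^{-a}$. From the moments of degree at most $K$, one can compute in polynomial time a function $\tilde m$ and a self-adjoint operator $\tilde\Sigma$ with
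$$\|\tilde m-m_{\mathbb Q}\|\le d^{-b},\qquad\|\tilde\Sigma-\Sigma_{\mathbb Q}\|_{\mathrm{op}}\le d^{-b}$$
in the RKHS of $k_\ell$. Both are supported on polynomially many of the basis functions (11).

*Proof.* Let $\Pi$ project onto the span of the $e_\alpha$ with $|\alpha|<j$, and let $k^\perp$ be the kernel of the orthogonal complement. Put
$$w=\frac{\|x\|^2+\|y\|^2}{2\ell^2},\qquad q=\frac{2|\langle x,y\rangle|}{\|x\|^2+\|y\|^2}\le1.$$
Then $|k^\perp(x,y)|\le e^{-w}\sum_{i\ge j}(qw)^i/i!\le q^j$. Also $q\le2|\langle x,y\rangle|/d$ unless $\|x\|^2+\|y\|^2<d$. For independent $X,X'\sim\mathbb Q$, Lemma B.1 and Markov's inequality give $\mathbb Eq^j\le C_jd^{-j/2}$. Consequently,
$$\|(\mathrm{Id}-\Pi)m_{\mathbb Q}\|^2=\mathbb Ek^\perp(X,X')\le C_jd^{-j/2},$$
$$\|(\mathrm{Id}-\Pi)\Sigma_{\mathbb Q}\|_{\mathrm{HS}}^2=\mathbb E\big[k^\perp(X,X')k_\ell(X,X')\big]\le C_jd^{-j/2}.$$
Take $j>4b$. It remains to approximate $\Pi m_{\mathbb Q}$ and $\Pi\Sigma_{\mathbb Q}\Pi$. They have $O(d^{2j})$ entries in the basis (11). Each entry is a kernel query with $y=0$, multiplied by a factor of at most $d^{2aj}$. Lemma B.4, with a sufficiently large constant order, computes them to the required accuracy. ∎
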